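# Surrogate Landweber Iteration for Inverse Problems with Rough Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gai, Iglesias, Lu and Werner proved that Landweber iteration with a neural-operator surrogate and a compact preconditioner $C$ is a regularisation method, provided that the initial error lies in the range of $C^{1/2}$. For Matérn preconditioners this excludes initial errors with jumps. We remove the condition, using a stopping rule in which the derivative error bounds the running time and does not enter the residual threshold. If finitely many eigenvalues of $C$ are clipped, at a level that tends to zero, the whole sequence of reconstructions converges locally under the tangential cone condition, without regularity, uniqueness or stability assumptions. For a fixed $C$, we determine the least regularity that guarantees convergence under given smoothing and stability estimates. Below this threshold the iterates can diverge even for exact data. Above it we prove rates in the noise, forward and derivative errors that no stopping rule improves in the worst case. The structural hypotheses are verified for the identification of a reaction coefficient, including discontinuous ones.

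## 1 Introduction

Iterative identification of a coefficient in a partial differential equation may need thousands of forward and adjoint solves, and a trained neural operator can take their place at little cost. A learned derivative is usually reliable only along smooth directions, so the search direction is smoothed by a preconditioner. The coefficients of interest, however, often contain inclusions or layers. The unknown is then rougher than every update of the method.

Let $\mathcal M$ and $\mathcal Y$ be real separable Hilbert spaces. We seek a solution $m^\dagger$ of $\mathcal F(m)=y^\dagger$ from data with $\|y^\delta-y^\dagger\|\le\delta$. Given a surrogate $\mathcal F_\theta$ and a preconditioner $C$, preconditioned surrogate Landweber regularisation (PSLR) is the iteration
$$
m_{k+1}=m_k-\omega_k\,C\,D\mathcal F_\theta(m_k)^*r_k,\qquad r_k=\mathcal F_\theta(m_k)-y^\delta. \tag{1}
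$$
Gai et al. (2026, Theorem 5.15) stop (1) by a discrepancy principle. They assume that $C$ is compact, that a tangential cone condition holds with constant $\eta<1/2$, and that
$$
m^\dagger-m_0\in\mathcal M_C:=\operatorname{ran}C^{1/2}. \tag{2}
$$
As the data and surrogate errors vanish, they obtain subsequential convergence in $\mathcal M$, and full convergence if the solution is unique. They give no rates, and note that both truths in their baseline experiments violate (2). Their proof rests on the decrease of the $\mathcal M_C$ norm of the error, which is infinite when (2) fails.

For Tikhonov regularisation this situation is known as oversmoothing. It is treated by Natterer (1984) for linear problems, and by Hofmann and Mathé (2018), Hofmann and Plato (2020) and Miller and Hohage (2022) for nonlinear ones. We borrow from these works the combination of smooth auxiliary elements with interpolation. An iteration with a surrogate raises two further difficulties: the iterates minimise no functional, and each must stay where the surrogate is accurate.

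Rates for Landweber iteration in Hilbert scales are due to Neubauer (2000, 2016) and Egger and Neubauer (2005). The first of these papers also treats finite-dimensional approximations. This theory admits some solutions outside $\mathcal M_C$, but it requires positive smoothness and bounds on $D\mathcal F(m)-D\mathcal F(m^\dagger)$ in operator norms adapted to the scale. For an exact linear operator, the exponent $p_*$ below can be anticipated from the embeddings of its shifted scales. Kirisits et al. (2025) list error estimates for Landweber iteration under perturbations of the forward map as an open question.

This paper makes the following contributions.

- We remove (2) by clipping the spectrum of $C$ (Theorem 3.4 and Corollary 3.5). The preconditioners remain compact, and the whole sequence converges without uniqueness. The same theorem covers the iteration without a preconditioner, which Gai et al. leave open.
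- For a fixed compact $C$, we replace (2) by the existence of a compact trapping set (Theorem 4.3). If $C^{1/2}$ smooths by $s$ orders, $D\mathcal F$ smooths by $a$ orders and inversion loses at most $b$, then regularity of order
$$
p_*=\frac{s(b-a)}{s+b}<s
$$
suffices, and more regularity gives rates in all three errors (Theorem 4.8).
- We show that this threshold and these rates are sharp for every stopping rule (Theorem 5.1). In particular, for a fixed $C$ the cone condition alone allows no smaller power of $C$ in (2).
- We verify the structural hypotheses for the reaction benchmark of Gai et al. (Section 6).

All results allow $\eta<1$. They are local, and they impose the cone condition on $\mathcal F$; the alternative of imposing it on $\mathcal F_\theta$ is not treated. Section 7 concludes, and the appendix contains the proof for the benchmark.

## 2 Preconditioned surrogate Landweber regularisation with a time cap

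### 2.1 Standing assumptions

A *preconditioner* is a bounded, self-adjoint, positive and injective operator $C$ on $\mathcal M$. We equip $\mathcal M_C$ with $\|h\|_C=\|C^{-1/2}h\|$. The restriction of $A\in\mathcal L(\mathcal M,\mathcal Y)$ to $\mathcal M_C$ has adjoint $CA^*$ and norm $\|AC^{1/2}\|$.

**Assumption 2.1 (Forward problem).** The set $U\subset\mathcal M$ is open and $\mathcal F\in C^1(U,\mathcal Y)$. A closed convex set $\mathcal D\subset U$ contains $m_0$ and $m^\dagger$, and $L:=\sup_{\mathcal D}\|D\mathcal F\|<\infty$. For some $0\le\eta<1$ and all $m\in\mathcal D$,
$$
\|\mathcal F(m)-\mathcal F(m^\dagger)-D\mathcal F(m)(m-m^\dagger)\|\le\eta\|\mathcal F(m)-\mathcal F(m^\dagger)\|. \tag{TCC}
$$

We write $|h|_*=\sup_{m\in\mathcal D}\|D\mathcal F(m)h\|$. By convexity, $\|\mathcal F(v)-y^\dagger\|\le|v-m^\dagger|_*$ for $v\in\mathcal D$.

**Assumption 2.2 (Surrogate).** We have $\mathcal F_\theta\in C^1(U,\mathcal Y)$. For a convex set $\mathcal K\subset\mathcal D$ and numbers $\varepsilon_{\rm op}\ge0$, $\varepsilon_D>0$,
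$$
\sup_{\mathcal K}\|\mathcal F_\theta-\mathcal F\|\le\varepsilon_{\rm op},\qquad
\sup_{\mathcal K}\|(D\mathcal F_\theta-D\mathcal F)C^{1/2}\|\le\varepsilon_D .
$$

If $\mathcal K$ and $C$ are compact, encoder–network–decoder operators make both suprema arbitrarily small (Gai et al., 2026, Corollary 3.3).

**Assumption 2.3 (Parameters of the method).** Let $\tau>(1-\eta^2)^{-1/2}$ and
$$
\mu:=1-\eta^2-\tau^{-2}+\max\{0,1-\eta-\tau^{-1}\}^2 .
$$
The constants $C_0>0$ and $\omega>0$ satisfy
$$
\sup_{\mathcal K}\|D\mathcal F_\theta\,C^{1/2}\|\le C_0,\qquad \omega C_0^2\le1,\qquad \omega C_0^2<\mu,\qquad \omega\varepsilon_D^2\le1,
$$
and $0<\omega_k\le\omega$ for all $k$.

**Remark 2.4.** We always have $0<\mu\le2(1-\eta)$. In the range $\eta<1/2$, $\tau>2(1+\eta)/(1-2\eta)$ of Gai et al., we have $\mu>1$, so $\omega C_0^2<\mu$ adds no restriction. For their measured values $\eta=0.17$ and $0.35$, the lower bounds on $\tau$ fall from about $3.5$ and $9$ to $1.015$ and $1.068$, at the cost of shorter steps. Factors close to one were obtained for exact operators by Hanke (2014).

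### 2.2 Stopping and an energy inequality

Put $\Delta=\delta+\varepsilon_{\rm op}$ and $t_k=\sum_{i<k}\omega_i$. We stop at
$$
k_*=\inf\{k\ge0:\ \|r_k\|\le\tau\Delta\ \text{ or }\ t_k\ge\varepsilon_D^{-2}\}. \tag{3}
$$
Thus $t_k\varepsilon_D^2\le2$ for $k\le k_*$. The rule of Gai et al. needs a bound on $\|m^\dagger-m_0\|_C$, whereas (3) does not. A cap of this kind was used for discretised linear problems by Plato and Vainikko (1990).

Set $\kappa=(\mu-\omega C_0^2)/3\in(0,1)$ and $\Gamma=\kappa^{-1/2}e^{1/\kappa}$.

**Lemma 2.5 (Energy inequality).** *Let Assumptions 2.1–2.3 hold, let $0\le j\le k\le k_*$, and suppose that $m_0,\dots,m_{k-1}\in\mathcal K$. Then, for every $v\in m_0+\mathcal M_C$,*
$$
\|m_k-v\|_C^2+\kappa\sum_{i=j}^{k-1}\omega_i\|r_i\|^2\le\Gamma^2\bigl(\|m_j-v\|_C^2+t_k|v-m^\dagger|_*^2\bigr). \tag{4}
$$

*Proof.* Fix $i<k$ and let $f=\mathcal F(m_i)-y^\dagger$. Then $\|f-r_i\|\le\Delta<\|r_i\|/\tau$, and in particular $\|f\|\ge(1-1/\tau)\|r_i\|$. By (TCC),
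$$
\begin{aligned}
2\langle D\mathcal F(m_i)(m_i-m^\dagger),r_i\rangle
&\ge2\langle f,r_i\rangle-2\eta\|f\|\|r_i\|\\
&=(1-\eta^2)\|r_i\|^2-\|f-r_i\|^2+(\|f\|-\eta\|r_i\|)^2\ge\mu\|r_i\|^2 .
\end{aligned}
$$
Write $x_i=\|m_i-v\|_C$ and $g=|v-m^\dagger|_*$. The vector $D\mathcal F_\theta(m_i)(m_i-v)$ differs from $D\mathcal F(m_i)(m_i-m^\dagger)$ by at most $g+\varepsilon_Dx_i$. Expanding the square and using Young's inequality gives
$$
\begin{aligned}
x_{i+1}^2-x_i^2&\le\omega_i\bigl[-(\mu-\omega C_0^2)\|r_i\|^2+2(g+\varepsilon_Dx_i)\|r_i\|\bigr]\\
&\le\omega_i\bigl[-\kappa\|r_i\|^2+\kappa^{-1}(g^2+\varepsilon_D^2x_i^2)\bigr].
\end{aligned}
$$
Hence $Z_i=x_i^2+\kappa\sum_{l=j}^{i-1}\omega_l\|r_l\|^2$ satisfies $Z_{i+1}\le(1+\omega_i\varepsilon_D^2/\kappa)Z_i+\omega_ig^2/\kappa$. Since $t_k\varepsilon_D^2\le2$, we obtain $Z_k\le e^{2/\kappa}(Z_j+t_kg^2/\kappa)$, which implies (4). ∎

## 3 Regularisation without a regularity condition

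We first let the preconditioner smooth less as the surrogates improve.

**Assumption 3.1 (Sequences of preconditioners, data and surrogates).** Assumption 2.1 holds on $\mathcal D=\{m:\|m-m^\dagger\|\le\rho\}$, and
$$
\|\mathcal F(m)-\mathcal F(v)-D\mathcal F(m)(m-v)\|\le\eta\|\mathcal F(m)-\mathcal F(v)\|,\qquad m,v\in\mathcal D. \tag{5}
$$
The preconditioners $C_n$ satisfy $\|C_n\|\le1$, and $Q_n:=C_n^{1/2}\to I$ strongly. Surrogates $\mathcal F_n$ satisfy Assumptions 2.2 and 2.3 with $C_n$ on
$$
\mathcal K_n=\{m_0+Q_nz:\ \|z\|\le\rho/2\},
$$
with common $\tau$, $\omega$ and $C_0\ge L$. The corresponding values $\Delta_n$ of $\Delta$ and $\varepsilon_n$ of $\varepsilon_D$ tend to zero. Finally, $2(1+\Gamma)\|m_0-m^\dagger\|<\rho$.

**Remark 3.2.** Condition (5) is the usual two-point cone condition. It is stronger than (TCC) and is assumed only in this section.

The limit will be that of the exact, unpreconditioned iteration
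$$
\tilde m_0=m_0,\qquad \tilde m_{k+1}=\tilde m_k-\omega D\mathcal F(\tilde m_k)^*\tilde r_k,\qquad \tilde r_k=\mathcal F(\tilde m_k)-y^\dagger .
$$
The next argument is that of Hanke et al. (1995). We repeat it to cover $\eta<1$.

**Lemma 3.3.** *Under Assumption 3.1, $\tilde m_k$ converges to a solution $\bar m\in\mathcal D$.*

*Proof.* With $e_k=\tilde m_k-m^\dagger$, (TCC) gives
$$
\|e_{k+1}\|^2\le\|e_k\|^2-\omega\bigl(2(1-\eta)-\omega L^2\bigr)\|\tilde r_k\|^2 .
$$
Since $\omega L^2<\mu\le 2(1-\eta)$, the iterates stay in $\mathcal D$, $\|e_k\|$ converges and $\sum\|\tilde r_k\|^2<\infty$. Given $j\le k$, let $l\in[j,k]$ minimise $\|\tilde r_l\|$. For $i\in[j,k]$, writing $e_l=e_i-(\tilde m_i-\tilde m_l)$ and using (5) gives $\|D\mathcal F(\tilde m_i)e_l\|\le6\|\tilde r_i\|$. Hence, for $q\in\{j,k\}$,
$$
\|\tilde m_q-\tilde m_l\|^2=\|e_q\|^2-\|e_l\|^2+2\langle\tilde m_l-\tilde m_q,e_l\rangle
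\le\|e_q\|^2-\|e_l\|^2+12\omega\sum_{i\ge j}\|\tilde r_i\|^2 .
$$
The sequence is therefore Cauchy, and its limit is a solution because $\tilde r_k\to0$. ∎

**Theorem 3.4 (Convergence of the whole sequence).** *Let Assumption 3.1 hold, and suppose that*
$$
|(I-Q_n)(m-m_0)|_*=o(\varepsilon_n)\qquad\text{for }m\in\{m^\dagger,\bar m\}. \tag{6}
$$
*For all large $n$, iteration (1) with $C_n$, $\mathcal F_n$ and the constant step $\omega$ stays in $\mathcal K_n$ up to the finite index $k_n$ given by (3). The stopped iterates $\widehat m_n$ converge to $\bar m$ in $\mathcal M$.*

*Proof.* The iterates are $m_k^n=m_0+Q_nz_k^n$, where
$$
z_0^n=0,\qquad z^n_{k+1}=z^n_k-\omega Q_nD\mathcal F_n(m^n_k)^*r^n_k .
$$
By (5), Lemma 2.5 also holds with $\bar m$ in place of $m^\dagger$. Let $h$ be $m^\dagger-m_0$ or $\bar m-m_0$, and take $v=m_0+Q_nh$. As long as the preceding iterates lie in $\mathcal K_n$, we get
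$$
\|z_k^n-h\|\le\Gamma\bigl(\|z_j^n-h\|+o_n\bigr),\qquad j\le k\le k_n, \tag{7}
$$
where $o_n=\sqrt2\,|(I-Q_n)h|_*/\varepsilon_n\to0$. For $h=m^\dagger-m_0$, $j=0$ and large $n$, this gives $\|z_k^n\|\le(1+\Gamma)\|h\|+\Gamma o_n\le\rho/2$. By induction $m_k^n\in\mathcal K_n$ for $k\le k_n$, and the cap makes $k_n$ finite.

Next, for fixed $j$ and along any subsequence with $k_n\ge j$,
$$
z_j^n\to\tilde m_j-m_0,\qquad m_j^n\to\tilde m_j,\qquad r_j^n\to\tilde r_j . \tag{8}
$$
Indeed, the first limit is trivial for $j=0$, and it implies the other two because $Q_n\to I$ strongly and $\Delta_n\to0$. Moreover,
$$
\|Q_n(D\mathcal F_n(m_j^n)-D\mathcal F(m_j^n))^*r_j^n\|\le\varepsilon_n\|r_j^n\|\to0 .
$$
Continuity of $D\mathcal F$ then gives the first limit for $j+1$.

It suffices to consider subsequences on which $k_n$ is constant or tends to infinity. If $k_n=j$, the cap is eventually inactive, so $\|r_j^n\|\le\tau\Delta_n$. By (8), $\tilde r_j=0$ and $\widehat m_n\to\tilde m_j=\bar m$.

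If $k_n\to\infty$, take $h=\bar m-m_0$. By (7) and (8), for every $j$,
$$
\limsup_n\|\widehat m_n-\bar m\|\le\limsup_n\bigl(\|z^n_{k_n}-h\|+\|(I-Q_n)h\|\bigr)\le\Gamma\|\tilde m_j-\bar m\| .
$$
Letting $j\to\infty$ completes the proof. ∎

Condition (6) restricts only the choice of the cap, as the next result shows.

**Corollary 3.5 (Clipped preconditioners).** *Let $\mathcal F$ and $m_0$ be as in Assumption 3.1, with $C_0>L$. Let $C$ be any compact preconditioner, let $\alpha_n\downarrow0$, and define $C_n=\min\{I,C/\alpha_n\}$ by spectral calculus.*

1. *The operators $C_n$ and the sets $\mathcal K_n$ are compact, and neural surrogates satisfying Assumption 3.1 exist whenever $\delta_n\to0$.*
2. *For any such surrogates, the bounds $\varepsilon_n$ can be enlarged to a null sequence satisfying (6). Then $\widehat m_n\to\bar m$.*
3. *If $\{D\mathcal F(m)^*y:m\in\mathcal D,\ \|y\|\le1\}$ is relatively compact, then*
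$$
\beta_n:=\sup_{m\in\mathcal D}\|D\mathcal F(m)(I-Q_n)^{1/2}\|\to0,
$$
*and $\varepsilon_n\ge\beta_n$ implies (6) for every $m\in\mathcal M$.*

*Proof.* Since $C$ is compact and injective, $Q_n$ is compact and tends to $I$ strongly. The approximation result quoted after Assumption 2.2 then gives (1). For (2), the larger of the two left-hand sides in (6) is a null sequence $g_n$, and we replace $\varepsilon_n$ by $\max\{\varepsilon_n,g_n^{1/2}\}$. For (3), the contractions $(I-Q_n)^{1/2}$ tend to zero uniformly on compact sets, so $\beta_n\to0$ by taking adjoints. Finally, $|(I-Q_n)h|_*\le\beta_n\|(I-Q_n)^{1/2}h\|$. ∎

**Remark 3.6.** Up to scaling, $C_n$ differs from $C$ in finitely many eigenvalues. Since $C_n\le C/\alpha_n$, the derivative error weighted by $C^{1/2}$ still controls the one weighted by $Q_n$.

For $C_n=I$, condition (6) is void. Theorem 3.4 then gives convergence without a preconditioner, for surrogates that are accurate on a ball. If (2) holds, we may apply this case with $m_0+\mathcal M_C$ as the parameter space. Under (5) on a ball of that space, the iteration of Gai et al., stopped by (3), therefore converges locally as a whole sequence and in the stronger norm $\|\cdot\|_C$.

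## 4 Regularisation with a fixed compact preconditioner

In this section $C$ is fixed and compact, and only the one-point condition (TCC) is used. We take $\omega_k$ to be the largest of $\omega,\omega/2,\omega/4,\dots$ for which
$$
\|r_{k+1}\|\le(1+4\omega_k\varepsilon_D^2)\|r_k\|. \tag{9}
$$
This test uses only the surrogate. We shall see that no halving occurs if $D\mathcal F$ is Lipschitz continuous and $m_0$ is close to $m^\dagger$.

### 4.1 Trapping sets and finite stopping

The norm $\|m^\dagger-m_0\|_C$ is replaced by the $K$-functional
$$
K(t)=\inf_{v\in m_0+\mathcal M_C}\bigl(\|v-m_0\|_C^2+t|v-m^\dagger|_*^2\bigr)^{1/2},\qquad t\ge0 .
$$
Put $\psi(t)=K(t)/\sqrt t$ for $t>0$ and $\psi(0)=|m_0-m^\dagger|_*$. Then $K$ is nondecreasing and $\psi$ is nonincreasing. Since $\mathcal M_C$ is dense, $\psi(t)\to0$ as $t\to\infty$. With $\Lambda=\max\{(e^8+1)\Gamma\kappa^{-1/2},\ \tau/(\tau-1)\}$, define
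$$
S_t=\{m\in\mathcal D\cap(m_0+\mathcal M_C):\ \|m-m_0\|_C\le\Lambda K(t),\ \|\mathcal F(m)-y^\dagger\|\le\Lambda\psi(t)\}.
$$
In particular, $S_0=\{m_0\}$.

**Definition 4.1 (Trapping set).** A compact convex set $\mathcal K\subset\mathcal D$ is *trapping* if, for every $t\ge0$, it contains
$$
S_t^+=\{m+d:\ m\in S_t,\ \|d\|_C\le\sqrt\omega\,\Lambda\psi(t)\}.
$$

Once $\tau$, $\omega$ and $C_0$ are fixed, this property involves neither the surrogate nor the noise.

**Theorem 4.2 (Well-definedness and finite stopping).** *Let Assumptions 2.1–2.3 hold with a trapping set $\mathcal K$. Then (1) with the steps (9) is well defined, $k_*<\infty$, and $m_k\in S_{t_k}$ for all $k\le k_*$. Moreover,*
$$
\|\mathcal F(m_{k_*})-y^\dagger\|\le\max\{(\tau+1)\Delta,\ \Lambda\psi(\varepsilon_D^{-2})\}, \tag{10}
$$
*and $\Delta\le\Lambda\psi(t_{k_*})$ if $k_*\ge1$. If $D\mathcal F$ has Lipschitz constant $L_1$ on $\mathcal K$ and $2\omega L_1\|C\|\Lambda\psi(0)\le1$, then $\omega_k=\omega$ for all $k<k_*$.*

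*Proof.* The case $k_*=0$ is immediate. Otherwise we show by induction that
$$
m_k\in S_{t_k},\qquad\|r_k\|\le\Lambda\psi(t_k),\qquad k\le k_* . \tag{11}
$$
For $k=0$ this follows from $\|r_0\|\le\psi(0)+\Delta\le\psi(0)+\|r_0\|/\tau$. Suppose that (11) holds up to some $k<k_*$.

*Step 1: a step is accepted.* For a trial step $\omega'\le\omega$, let $d=-\omega'CD\mathcal F_\theta(m_k)^*r_k$. Then
$$
\|d\|_C\le\omega'C_0\|r_k\|\le\sqrt\omega\,\Lambda\psi(t_k),
$$
so the segment from $m_k$ to $m_k+d$ lies in $\mathcal K$. Since $\langle D\mathcal F_\theta(m_k)d,r_k\rangle=-\|d\|_C^2/\omega'$ and $\omega'C_0^2\le1$, we have $\|r_k+D\mathcal F_\theta(m_k)d\|^2\le\|r_k\|^2-\|d\|_C^2/\omega'$. Consequently,
$$
\|\mathcal F_\theta(m_k+d)-y^\delta\|\le\|r_k\|-\frac{\|d\|_C^2}{2\omega'\|r_k\|}+\|\xi\|, \tag{12}
$$
where $\xi=\int_0^1(D\mathcal F_\theta(m_k+\sigma d)-D\mathcal F_\theta(m_k))d\,\mathrm d\sigma$.

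The map $D\mathcal F_\theta$ is uniformly continuous on $\mathcal K$, and $\|d\|_C\le\omega'C_0\Lambda\psi(0)$. Hence, for all $\omega'$ below a positive bound independent of $k$,
$$
\|\xi\|\le4\varepsilon_D^2C_0^{-1}\|d\|_C\le4\omega'\varepsilon_D^2\|r_k\| .
$$
Such steps satisfy (9). Thus $\omega_k$ exists, is bounded below independently of $k$, and gives $m_{k+1}\in\mathcal K$.

Under the Lipschitz hypothesis,
$$
\|\xi\|\le2\varepsilon_D\|d\|_C+\tfrac12L_1\|C\|\|d\|_C^2\le2\varepsilon_D\|d\|_C+\frac{\|d\|_C^2}{4\omega\|r_k\|}.
$$
Insert this in (12) with $\omega'=\omega$ and maximise over $\|d\|_C$. The resulting bound is $(1+4\omega\varepsilon_D^2)\|r_k\|$, so the full step is accepted.

*Step 2: the new iterate satisfies (11).* Write $t=t_{k+1}$. Taking $j=0$ in (4) and the infimum over $v$ gives
$$
\|m_{k+1}-m_0\|_C\le2\Gamma K(t),\qquad\sum_{i\le k}\omega_i\|r_i\|^2\le\kappa^{-1}\Gamma^2K(t)^2 .
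$$
Some $i\le k$ therefore has $\|r_i\|\le\Gamma\kappa^{-1/2}\psi(t)$. By (3), $\Delta\le\|r_i\|$. By (9) and $t\varepsilon_D^2\le2$, we have $\|r_{k+1}\|\le e^8\|r_i\|$. Hence
$$
\|\mathcal F(m_{k+1})-y^\dagger\|\le\|r_{k+1}\|+\Delta\le\Lambda\psi(t).
$$
This proves (11) and the bound on $\Delta$.

The lower bound on the steps and the cap give $k_*<\infty$. The two ways of stopping in (3) give the two terms in (10). ∎

### 4.2 Convergence as the noise and surrogate errors vanish

Let $\Theta(t)=\sup_{m\in S_t}\|m-m^\dagger\|$, with $\sup\emptyset=0$.

**Theorem 4.3 (Regularisation property).** *Let a sequence of data and surrogates satisfy Assumptions 2.1–2.3 with common $\tau,\omega,C_0$ and a common trapping set $\mathcal K$. Suppose that their error levels satisfy $\Delta_n\to0$ and $\varepsilon_n\to0$. Then every subsequence of the stopped iterates $\widehat m_n$ has a further subsequence converging in $\mathcal M$ to a solution. If $m^\dagger$ is the only solution in $\mathcal K$, or if $\Theta(t)\to0$ as $t\to\infty$, then $\widehat m_n\to m^\dagger$.*

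*Proof.* By (10), $\mathcal F(\widehat m_n)\to y^\dagger$. Compactness of $\mathcal K$ and continuity of $\mathcal F$ give the first claim and the claim under uniqueness.

Suppose that $\Theta(t)\to0$. If $\psi(T)=0$ for some $T>0$, then $|m_0-m^\dagger|_*=0$ and every $S_t$ equals $\{m_0\}$. In that case $\widehat m_n=m_0=m^\dagger$.

Otherwise fix $T>0$. For large $n$ we have $\|\mathcal F(\widehat m_n)-y^\dagger\|\le\Lambda\psi(T)$. If the stopping time is below $T$, monotonicity of $K$ then gives $\widehat m_n\in S_T$. If it is not, $\widehat m_n\in S_t$ for some $t\ge T$. Hence $\limsup_n\|\widehat m_n-m^\dagger\|\le\sup_{t\ge T}\Theta(t)$, which tends to zero as $T\to\infty$. ∎

**Remark 4.4.** Under (2), take $\mathcal D=\mathcal K=\{m:\|m-m^\dagger\|_C\le\rho\}$. Since $K(t)\le\|m_0-m^\dagger\|_C$, this ball is trapping as soon as
$$
\bigl(1+\Lambda+\Lambda L\sqrt{\omega\|C\|}\bigr)\|m_0-m^\dagger\|_C\le\rho .
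$$
Theorem 4.3 thus recovers the conclusion of Gai et al. under their structural hypotheses on $\mathcal F$, for the rules (3) and (9) and a smaller set of initial guesses.

**Lemma 4.5 (Existence of a trapping set).** *Let $\mathcal D=\{m:\|m-m^\dagger\|\le\rho\}$. If $\Theta(t)\to0$ and $\sup_t\Theta(t)+\sqrt{\omega\|C\|}\,\Lambda\psi(0)\le\rho$, then a trapping set exists.*

*Proof.* The set $S_t^+$ lies within distance $\Theta(t)+\sqrt{\omega\|C\|}\,\Lambda\psi(t)$ of $m^\dagger$. This distance is at most $\rho$ and tends to zero. For each $T$, the set $\bigcup_{t\le T}S_t^+-m_0$ is bounded in $\mathcal M_C$, hence relatively compact in $\mathcal M$. So $\bigcup_{t\ge0}S_t^+$ is a totally bounded subset of $\mathcal D$. Its closed convex hull is compact by Mazur's theorem, and is trapping. ∎

### 4.3 The regularity threshold and convergence rates

Let $B\ge I$ be self-adjoint in a Hilbert space $X_0$ that is continuously embedded in $\mathcal M$. Let $X_r$ be the associated Hilbert scale, with $\|h\|_r=\|B^rh\|_{X_0}$.

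**Assumption 4.6 (Smoothing and stability).** We have $\mathcal D=\{m:\|m-m^\dagger\|\le\rho\}$, and $\mathcal M_C=X_s$ with equivalent norms for some $s>0$. There are $0\le a\le b$ with $b>0$ such that
$$
|h|_*\le c_a\|h\|_{-a},\qquad h\in X_0, \tag{13}
$$
and, for all $m,v\in\mathcal D$ with $m-v\in\mathcal M_C$,
$$
\|m-v\|\le c_b\,\|m-v\|_C^{\frac b{s+b}}\bigl(\|\mathcal F(m)-y^\dagger\|+\|\mathcal F(v)-y^\dagger\|\bigr)^{\frac s{s+b}}. \tag{14}
$$

**Remark 4.7.** Inequality (13) always holds with $a=0$. Inequality (14) follows by interpolation if $\|m-m^\dagger\|_{-b}\le c\|\mathcal F(m)-y^\dagger\|$ on $\mathcal D$. In this notation, (2) asks for an initial error in $X_s$.

**Theorem 4.8 (Convergence and rates for rough solutions).** *Let Assumptions 2.1 and 4.6 hold, fix $\tau,\omega,C_0$, and let $p_*=s(b-a)/(s+b)$. There are $\rho_0,c>0$ such that, whenever $\|m^\dagger-m_0\|_{p_*}\le\rho_0$, a trapping set $\mathcal K$ exists. For surrogates satisfying Assumptions 2.2 and 2.3 on $\mathcal K$, the following hold.*

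1. *The stopped iterates converge to $m^\dagger$ as $\delta,\varepsilon_{\rm op},\varepsilon_D\to0$.*
2. *If also $\|m^\dagger-m_0\|_p\le E$ for some $p\in(p_*,s]$ and $E>0$, then*
$$
\|m_{k_*}-m^\dagger\|\le cE\left[\Bigl(\frac{\delta+\varepsilon_{\rm op}}E\Bigr)^{\frac{p-p_*}{p+a}}+\varepsilon_D^{\frac{p-p_*}{s+a}}\right]. \tag{15}
$$

The method uses none of $a,b,p,E$, and $E$ need not be small. If $a=b$ and $X_0=\mathcal M$, part 1 needs no regularity at all.

*Proof.* Write $h=m^\dagger-m_0$. For $\lambda>0$, let $P_\lambda$ be the spectral projection of $B$ for $(0,\lambda]$. Put $v_\lambda=m_0+P_\lambda h$ and
$$
g(\lambda)=\lambda^{p_*-s}\|P_\lambda h\|_s+\lambda^{p_*+a}\|(I-P_\lambda)h\|_{-a}+\|(I-P_\lambda)h\|_0 .
$$
The spectral theorem gives
$$
g(\lambda)\le3\lambda^{p_*-p}\|h\|_p,\qquad p_*\le p\le s. \tag{16}
$$
Since $p_*<s$, dominated convergence also gives $g(\lambda)\to0$ as $\lambda\to\infty$. For small $\rho_0$, every $v_\lambda$ lies in $\mathcal D$.

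*Step 1: two estimates.* Using $v_\lambda$ in the definition of $K$, together with (13), we find
$$
K(t)\le c\lambda^{s-p_*}g(\lambda),\qquad\psi(t)\le c\lambda^{-a-p_*}g(\lambda),\qquad t=\lambda^{2(s+a)}. \tag{17}
$$
The definition of $p_*$ says that $(p_*-s)b+(p_*+a)s=0$. Therefore
$$
x^{\frac b{s+b}}y^{\frac s{s+b}}\le\lambda^{p_*-s}x+\lambda^{p_*+a}y,\qquad x,y\ge0 .
$$
Apply this to (14) with $v=v_\lambda$, and use $\|\mathcal F(v_\lambda)-y^\dagger\|\le c_a\|(I-P_\lambda)h\|_{-a}$. For all $m\in\mathcal D\cap(m_0+\mathcal M_C)$ and $\lambda>0$, we obtain
$$
\|m-m^\dagger\|\le c\bigl(g(\lambda)+\lambda^{p_*-s}\|m-m_0\|_C+\lambda^{p_*+a}\|\mathcal F(m)-y^\dagger\|\bigr). \tag{18}
$$

*Step 2: convergence.* By (17) and (18), $\Theta(\lambda^{2(s+a)})\le cg(\lambda)$. Thus $\Theta(t)\to0$, and $\Theta(t)\le c\rho_0$ for $t>0$ by (16). The quantities $\Theta(0)=\|h\|$ and $\psi(0)\le L\|h\|$ are also at most $c\rho_0$. For small $\rho_0$, Lemma 4.5 and Theorem 4.3 give the trapping set and part 1.

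*Step 3: rates.* Choose
$$
\lambda=\min\{(E/\Delta)^{1/(p+a)},\ \varepsilon_D^{-1/(s+a)}\},
$$
omitting the first entry if $\Delta=0$. By (10), (16) and (17),
$$
\|\mathcal F(m_{k_*})-y^\dagger\|\le cE\lambda^{-p-a}.
$$
If $k_*\ge1$, write $t_{k_*}=\lambda_*^{2(s+a)}$. We have $t_{k_*}\le2\varepsilon_D^{-2}$ and $\Delta\le\Lambda\psi(t_{k_*})\le cE\lambda_*^{-p-a}$. These bounds give $\lambda_*\le c\lambda$, and so
$$
\|m_{k_*}-m_0\|_C\le\Lambda K(t_{k_*})\le cE\lambda^{s-p}.
$$
The last bound is trivial if $k_*=0$. Now (18) gives $\|m_{k_*}-m^\dagger\|\le cE\lambda^{p_*-p}$, which implies (15). ∎

**Remark 4.9 (Severely ill-posed problems).** Let $X_0=\mathcal M$, and replace (13) and (14) by
$$
|h|_*\le c\|\varphi(B)h\|,\qquad\|\varphi(B)(m-m^\dagger)\|\le c\|\mathcal F(m)-y^\dagger\|,
$$
where $\varphi>0$ is bounded, continuous and nonincreasing, for example $\varphi(\lambda)=e^{-\lambda}$. Part 1 then holds with $p_*=0$. To see this, take $\sqrt t=\lambda^s/\varphi(\lambda)$ and, with $h=m^\dagger-m_0$, put $g(\lambda)=\lambda^{-s}\|P_\lambda h\|_s+\|(I-P_\lambda)h\|$. Then $K(t)\le c\lambda^sg(\lambda)$. Splitting $m-m^\dagger$ with $P_\lambda$ gives
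$$
\Theta(t)\le c\bigl(\psi(t)/\varphi(\lambda)+\lambda^{-s}K(t)+g(\lambda)\bigr)\le cg(\lambda),
$$
and Step 2 applies.

## 5 Sharpness of the threshold and the rates

The next result concerns the whole trajectory. It therefore applies to every stopping rule, including one that knows the truth.

**Theorem 5.1 (Sharpness).** *Let $s>0$, $0\le a\le b$ and $b>0$. There are a compact preconditioner and an injective linear map $\mathcal F=A$, satisfying Assumptions 2.1 and 4.6 with $\eta=0$, any $\rho$ and $\|AC^{1/2}\|=1$, such that the following hold for $m_0=0$ and every constant step $\omega\in(0,1]$.*

1. *If $a<b$, there is an $m^\dagger\in\bigcap_{p<p_*}X_p$ for which the iteration with exact operator and exact data satisfies $\|m_k-m^\dagger\|\to\infty$. The same holds for every nonzero multiple of $m^\dagger$.*
2. *Let $p\in(p_*,s]$. There are $c>0$ and truths $m_n^\dagger$, bounded in $X_p$, such that, for the exact operator and suitable data of noise level $\delta_n=2^{-n(p+a)}$,*
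$$
\inf_k\|m_k-m_n^\dagger\|\ge c\,\delta_n^{\frac{p-p_*}{p+a}} .
$$
3. *For the same truths and exact data, there are surrogates with arbitrarily small forward error and with derivative error at most $\varepsilon_n=2^{-n(s+a)}$ such that*
$$
\inf_k\|m_k-m_n^\dagger\|\ge c\,\varepsilon_n^{\frac{p-p_*}{s+a}} .
$$

*Proof.* Let $\mathcal M=\mathcal Y=X_0$ have the orthonormal basis $\{u_j,w_j\}_{j\ge0}$. Put
$$
\lambda_j=2^j,\qquad\nu_j=\lambda_j^{(s+a)/(s+b)},\qquad\sigma_j=\lambda_j^{-(s+a)}=\nu_j^{-(s+b)},
$$
so that $(\lambda_j/\nu_j)^s=\lambda_j^{p_*}$. Define
$$
\begin{aligned}
Bu_j&=\lambda_ju_j,&A_0u_j&=\lambda_j^{-a}u_j,&G(u_j+w_j)&=u_j+w_j,\\
Bw_j&=\nu_jw_j,&A_0w_j&=\nu_j^{-b}w_j,&G(u_j-w_j)&=\tfrac12(u_j-w_j),
\end{aligned}
$$
and set $C=B^{-2s}$ and $A=GA_0$. Then $\frac12\|h\|_{-b}\le\|Ah\|\le\|h\|_{-a}$, which gives the assumptions. On the plane spanned by $u_j,w_j$ we have $AC^{1/2}=\sigma_jG$. In the variable $C^{-1/2}m$, iteration (1) on this plane is ordinary Landweber iteration for $\sigma_jG$.

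Let $m^\dagger=\sum_jx_ju_j$ with $x_j\ge0$, and put $q_j=\omega\sigma_j^2$. For exact data, diagonalising $G$ gives
$$
\langle m_k-m^\dagger,w_j\rangle=\tfrac12\lambda_j^{p_*}x_j\bigl[(1-q_j/4)^k-(1-q_j)^k\bigr]\ge0 .
$$
For $k\ge1$, let $j(k)\ge1$ be the least $j$ with $k\sigma_j^2\le\frac12$. With $c_1=\frac12\omega4^{-(s+a)}$, we have $c_1\le kq_{j(k)}\le\frac12$. At $j=j(k)$, the bracket is at least $\frac34kq_j(1-q_j)^{k-1}\ge\frac38c_1$. Hence
$$
\|m_k-m^\dagger\|\ge\langle m_k-m^\dagger,w_{j(k)}\rangle\ge c\,\lambda_{j(k)}^{p_*}x_{j(k)}. \tag{19}
$$
Since $j(k)\to\infty$, the choice $x_j=j\lambda_j^{-p_*}$ proves part 1.

For parts 2 and 3, let $n\ge1$ and $\ell_n=\lambda_n^{p_*-p}$. Both claimed lower bounds equal $c\ell_n$. Take $x_j=\ell_n\lambda_j^{-p_*}$ for $j\le n$, and $x_j=0$ otherwise. Then $\|m_n^\dagger\|_p^2=\sum_{j\le n}4^{(j-n)(p-p_*)}$ is bounded.

We perturb only the $n$-th plane. The error at $k=0$ is at least $x_0=\ell_n$, and (19) covers all $k$ with $j(k)<n$. For the remaining $k$ we have $kq_n\ge c_1$, and it suffices to show that $\langle m_k,w_n\rangle\ge c\ell_n$.

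For part 2, add the noise $\delta_n(u_n+w_n)/\sqrt2$. This increases the nonnegative exact-data value of $\langle m_k,w_n\rangle$ by
$$
2^{-1/2}\delta_n\sigma_n^{-1}\nu_n^{-s}\bigl(1-(1-q_n)^k\bigr)\ge2^{-1/2}(1-e^{-c_1})\,\ell_n .
$$

For part 3, take any $\epsilon>0$ and
$$
\mathcal F_\theta(m)=Am-\epsilon\tanh\bigl(\langle m,u_n\rangle/\epsilon\bigr)Au_n .
$$
On all of $\mathcal M$, the forward error is at most $\epsilon$ and the weighted derivative error is at most $\sigma_n=\varepsilon_n$. Where $\langle m,u_n\rangle=0$, we have $\mathcal F_\theta(m)=Am$ and $D\mathcal F_\theta(m)=A(I-u_n\otimes u_n)$. The $u_n$ coordinate of the iterates therefore stays zero. Since $\langle G^2w_n,w_n\rangle=\frac58$ and $\langle G^2u_n,w_n\rangle=\frac38$, the numbers $\zeta_k=\nu_n^s\langle m_k,w_n\rangle$ obey
$$
\zeta_{k+1}=\zeta_k-q_n\bigl(\tfrac58\zeta_k-\tfrac38\lambda_n^sx_n\bigr),\qquad\zeta_0=0 .
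$$
Thus $\langle m_k,w_n\rangle=\frac35\ell_n\bigl(1-(1-\frac58q_n)^k\bigr)\ge c\ell_n$. ∎

**Remark 5.2.** Since $p_*\to s$ as $b\to\infty$, part 1 shows that $\operatorname{ran}C^{1/2}$ in (2) cannot be replaced by $\operatorname{ran}C^r$ for any $r<1/2$ under the cone condition alone. One must either change the method, as in Section 3, or use more information on $\mathcal F$, as in Section 4.

## 6 The reaction benchmark

Let $\Omega=(0,1)^2$ and $\mathcal Y=L^2(\Omega)$. The state $u=\mathcal F(m)$ solves
$$
-\nabla^2u+mu=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
$$
A Matérn preconditioner of smoothness $\nu_C$ has $\mathcal M_C=H^s(\Omega)$ with $s=\nu_C+1$ (Gai et al., 2026, Section 5.1).

Because $u$ vanishes on the boundary, the data say less about $m$ there. We therefore consider the two parameter spaces
$$
\mathcal M^\gamma=L^2(\Omega,\varpi^\gamma\,\mathrm dx),\qquad\varpi(x)=x_1(1-x_1)x_2(1-x_2),\qquad\gamma\in\{0,1\}.
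$$
If $J:\mathcal M_C\to\mathcal M^\gamma$ is the embedding, the compact preconditioner $JJ^*$ on $\mathcal M^\gamma$ induces the same space $\mathcal M_C$ with the same norm. The choice of $\gamma$ thus leaves the iteration unchanged.

**Proposition 6.1.** *Let $0\le m^\dagger\le M$, $\mathcal M=\mathcal M^\gamma$ and $0<\eta<1$. For small $\rho$, Assumption 2.1 and condition (5) hold, and $D\mathcal F$ is Lipschitz continuous on $\mathcal D$. Assumption 4.6 holds with $X_r=H^r(\Omega)$ for $0\le r\le s$, and with $a=2$ and $b=4-\gamma$. All constants are uniform in $m^\dagger$. For $\gamma=0$, the compactness hypothesis of Corollary 3.5(3) also holds.*

*Proof.* See Appendix A. ∎

Theorem 4.8 therefore applies with $p_*=2s/(s+4)$ in $L^2(\Omega)$, and with $p_*=s/(s+3)$ in the weighted space. For the three values of $\nu_C$ used by Gai et al., the sufficient Sobolev orders are as follows.

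| $\nu_C$ | Condition (2) | Theorem 4.8, $L^2$ | Theorem 4.8, weighted $L^2$ | Corollary 3.5, $L^2$ |
|---|---|---|---|---|
| $0.25$ | $5/4$ | $10/21$ | $5/17$ | $0$ |
| $0.4$ | $7/5$ | $14/27$ | $7/22$ | $0$ |
| $1.5$ | $5/2$ | $10/13$ | $5/11$ | $0$ |

Their random truth T1 lies in $H^p$ for $p<3/2$, so it meets every requirement in the last three columns. Their piecewise constant truth T2 lies in $H^p$ for $p<1/2$. With a fixed preconditioner, T2 meets the $L^2$ requirement for $\nu_C=0.25$ and the weighted requirement in all three cases. With clipping it always meets the $L^2$ requirement.

These statements concern regularity. We do not claim that the initial errors in those experiments are small enough for our local results, nor that the orders are optimal for this particular equation.

## 7 Conclusions

The truth need not be as smooth as the preconditioner for PSLR to regularise. The energy inequality compares the iterates with smooth approximations of the truth, and the time cap keeps the accumulated derivative error bounded. Clipping the preconditioner then gives local convergence without any regularity. For a fixed preconditioner, the order $s(b-a)/(s+b)$ is sufficient and, over the class considered, necessary.

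Some questions remain. Rule (3) still needs upper bounds on the surrogate errors, and our neighbourhoods of convergence are pessimistic. We also do not know whether Theorem 3.4 has a counterpart under the one-point cone condition and uniqueness.

## Appendix A. Proof of Proposition 6.1

**Step 1: differentiability and the cone condition.** Let $W=H^2(\Omega)\cap H_0^1(\Omega)$. For $\phi\in W$, the value $\phi(x)$ is, up to sign, the integral of $\partial_1\partial_2\phi$ over the rectangle spanned by $x$ and the nearest corner. Hence $|\phi|\le2\varpi^{1/2}\|\phi\|_{H^2}$, and for both values of $\gamma$,
$$
\|h\phi\|_{L^2}\le2\|h\|_{\mathcal M}\|\phi\|_{H^2}. \tag{20}
$$
So $A_m=-\nabla^2+m\in\mathcal L(W,L^2)$ is symmetric and depends affinely and continuously on $m\in\mathcal M$. By elliptic regularity on the square, $A_{m^\dagger}^{-1}$ is bounded in terms of $M$. Thus $A_m^{-1}$ is uniformly bounded for $\|m-m^\dagger\|_{\mathcal M}<2\rho$ if $\rho$ is small. On this ball, $\mathcal F(m)=A_m^{-1}1$ has bounded first and second derivatives, and $D\mathcal F(m)h=-A_m^{-1}(h\mathcal F(m))$.

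Subtracting two state equations gives
$$
A_m(\mathcal F(m)-\mathcal F(v))=-(m-v)\mathcal F(v). \tag{21}
$$
The remainder in (5) is therefore $A_m^{-1}[(m-v)(\mathcal F(m)-\mathcal F(v))]$. Its inner product with $z\in L^2$ is $\langle\mathcal F(m)-\mathcal F(v),(m-v)A_m^{-1}z\rangle$. By (20), condition (5) holds with a constant $c\rho$, which is at most $\eta$ for small $\rho$.

**Step 2: smoothing.** Fix an integer $q\ge\max\{s,2\}$, and take the Hilbert scale with $X_0=L^2(\Omega)$ and $X_q=H^q(\Omega)$. By interpolation, $X_r=H^r(\Omega)$ for $0\le r\le q$. Since $H^2(\Omega)$ is an algebra, $\|\mathcal F(m)A_m^{-1}z\|_{H^2}\le c\|z\|_{L^2}$. Duality gives (13) with $a=2$. For $\gamma=0$, this estimate bounds $D\mathcal F(m)^*z$ in $H^2$, which gives the compactness claim.

**Step 3: local size of the state.** Let $u=\mathcal F(m^\dagger)$. The maximum principle gives
$$
1\ge u\ge\frac{\sin\pi x_1\,\sin\pi x_2}{2\pi^2+M}\ge c\varpi ,
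$$
and hence $|\nabla^2u|\le1+M$. Divide $\Omega$ into squares $R$ of side $\ell=1/n$. Let $R'$ be the concentric square of side $\ell/2$, and put $\varpi_R=\sup_R\varpi$ and $u_R=\sup_{R'}u$. Concavity of $x(1-x)$ gives $\inf_{R'}\varpi\ge\varpi_R/16$, and $\varpi_R\ge\ell^2/16$.

The harmonic function on $R$ with the boundary values of $u$ is nonnegative and differs from $u$ by at most $c\ell^2$. Harnack's inequality gives $u_R\le c(\inf_{R'}u+\ell^2)$. Since $\inf_{R'}u\ge c\varpi_R\ge c\ell^2/16$, we obtain
$$
\inf_{R'}u\ge c\,u_R,\qquad u_R\ge c\,\varpi_R . \tag{22}
$$

**Step 4: stability.** Define the seminorm
$$
N(h)=\sup\Bigl\{\int_\Omega hu\phi:\ \phi\in W,\ \|\phi\|_{H^2}\le1\Bigr\}.
$$
By (21) with $v=m^\dagger$ and the symmetry of $A_m$,
$$
N(m-m^\dagger)\le c\|\mathcal F(m)-y^\dagger\|. \tag{23}
$$
Let $h\in H^s(\Omega)$, and let $\pi_R$ be its $L^2(R)$ projection onto polynomials of degree less than $q$. The Bramble–Hilbert lemma and interpolation give
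$$
\sum_R\|h-\pi_R\|_{L^2(R)}^2\le c\ell^{2s}\|h\|_{H^s}^2 .
$$
Let $\chi_R$ be a rescaled copy of a fixed nonzero smooth bump, supported in $R'$, with $0\le\chi_R\le1$. Put
$$
\Sigma^2=\sum_R\varpi_R^\gamma\|\pi_R\|_{L^2(R)}^2,\qquad\phi=\sum_R\frac{\varpi_R^\gamma}{u_R}\chi_R\pi_R\in W .
$$
By (22), scaling and the equivalence of norms on polynomials,
$$
\int_\Omega hu\phi\ge c\Sigma^2-c'\ell^s\|h\|_{H^s}\Sigma,
$$
$$
\|\phi\|_{H^2}^2\le c\ell^{-4}\sum_R\varpi_R^{2\gamma-2}\|\pi_R\|_{L^2(R)}^2\le c\ell^{-2(4-\gamma)}\Sigma^2 .
$$
With $b=4-\gamma$, it follows that
$$
\|h\|_{\mathcal M}\le\Sigma+c\ell^s\|h\|_{H^s}\le c\bigl(\ell^s\|h\|_{H^s}+\ell^{-b}N(h)\bigr).
$$
If $N(h)=0$, letting $\ell\to0$ gives $h=0$. Otherwise, since $N(h)\le c\|h\|_{H^s}$, we can choose $\ell=1/n$ comparable to $(N(h)/\|h\|_{H^s})^{1/(s+b)}$. This yields
$$
\|h\|_{\mathcal M}\le c\,\|h\|_{H^s}^{\frac b{s+b}}N(h)^{\frac s{s+b}} .
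$$
Taking $h=m-v$ and applying (23) to both $m$ and $v$ proves (14). ∎
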